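# Second-Order Multipliers and Generic Differentiability of Efficient Point Multifunctions in Smooth Vector Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study parametric multiobjective programs in finite dimensions, with $C^\infty$ and possibly nonconvex data, the componentwise order, finitely many inequality constraints and locally bounded feasible sets. The coderivatives of the efficient point multifunction are treated at all dual vectors, not only strictly positive ones, by means of Lagrange multipliers that are distributions of order at most two. Under a qualification condition these multipliers give an upper estimate of the coderivative and a sufficient condition for the Aubin property. Under further nondegeneracy assumptions the estimate is exact and the condition is necessary. We then prove that, if the unperturbed data lie in a residual set, the Pareto frontier and the efficient solution set are transported by Lipschitz velocity fields under every small smooth perturbation with finitely many parameters. This holds for any numbers of variables, objectives and constraints. It gives bi-Lipschitz stability and exact coderivative formulae at every efficient point, proper or not. Examples show that order two is needed and that the velocity field of the frontier cannot in general be $C^1$.

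*Mathematics Subject Classification:* 90C29, 90C31, 49J53, 58K25.

*Key words and phrases:* Parametric vector optimization, efficient point multifunction, coderivative, Aubin property, generic stability, Lipschitz stratification.

## 1. Introduction

Let $f:\mathbb R^d\times\mathbb R^n\to\mathbb R^m$ and $g:\mathbb R^d\times\mathbb R^n\to\mathbb R^r$ be $C^\infty$ mappings, and let $K=\mathbb R^m_+$. We consider the *parametric vector optimization problem*

$$\min{}_K\{f(p,x)\mid x\in C(p)\},\qquad C(p):=\{x\mid g(p,x)\le 0\},\tag{1.1}$$

for parameters $p$ near a given $\bar p$. Throughout the paper, the sets $C(p)$ with $p$ near $\bar p$ are assumed to lie in one compact set. No convexity is assumed.

A point $y$ of $F(p):=f(p,C(p))$ is *efficient* if $(y-K)\cap F(p)=\{y\}$. The *efficient point multifunction* and the *efficient solution multifunction* are

$$\mathcal F(p):=\{y\in F(p)\mid y\text{ is efficient}\},\qquad \mathcal S(p):=\{x\in C(p)\mid f(p,x)\in\mathcal F(p)\}.\tag{1.2}$$

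Sensitivity analysis asks how the frontier $\mathcal F(p)$ moves with $p$. The approach through tangent cones goes back to Tanino [20]. More recent first- and second-order formulae, due to Luc, Soleimani-damaneh and Zamani [14] and to Bao and Cao [2], use uniform proper efficiency.

The approach through coderivatives was developed by Huy, Mordukhovich and Yao [12] and by Chuong and Yao [5]. See [11] for further estimates, and [1, 4] for convex and linear problems. For constraints as in (1.1), Chuong and Yao estimate the Fréchet coderivative $\widehat D^*\mathcal F(\bar p,\bar y)(y^*)$ by means of classical Lagrange multipliers, provided that $y^*$ is uniformly positive on $K$, that is, $y^*\in\operatorname{int}K$. We do not use their results. (The equality case of [5, Theorem 3.6] needs a further hypothesis: for $f(p,x)=px$, $C(p)=[-1,1]$, $\bar p=\bar x=0$ and $y^*=1$, its left side is empty and its right side is $\{0\}$.)

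The restriction on $y^*$ leaves out two things. Lipschitz stability is decided by the coderivative at $y^*=0$. The motion of the edge of the frontier, which typically consists of improperly efficient points, is described by vectors $y^*$ outside $K$. Classical multipliers do not capture this motion (Example 3.3).

A separate line of work, begun by Smale [19], concerns generic smooth problems. De Melo [15] stratified the critical Pareto set. Wan [22] stratified the set of *local* Pareto optima and showed that the stratification persists under perturbation; see also [13]. For semialgebraic families, Daniilidis and Pang [7] proved generic continuity and differentiability properties of multifunctions, and bi-Lipschitz triviality near most parameters follows from the work of Mostowski [17] and Parusiński [18]. These results do not differentiate the *global* frontier of a smooth problem along arbitrary smooth perturbations.

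This paper removes the restriction on $y^*$ for the problems (1.1). There are three results.

1. Under a qualification condition, the limiting coderivative of $\mathcal F$ at every $y^*$ is estimated by *second-order multipliers*, which are distributional solutions of a Lagrange system. This gives a pointbased sufficient condition for the Aubin property (Theorem 3.5). The qualification condition is automatic if the parameters include the quadratic perturbations of the data.

2. Under an additional nondegeneracy assumption, which allows improper efficiency, the estimate for $\mathcal S$ is exact and the condition characterizes its Aubin property. The same holds for $\mathcal F$ if the solution is unique and has a nonsingular reduced Hessian (Theorem 4.2).

3. Our main result is Theorem 4.4. If $(f,g)(\bar p,\cdot)$ lies in a certain residual set, then for $p$ near $\bar p$ the whole frontier moves according to a differential equation $\dot y=A(p,y)\dot p$ with Lipschitz $A$. At every efficient point, the coderivative is the restriction of $A(p,y)^*$ to the negative of the normal cone to $\mathcal F(p)$, and each of its values comes from a second-order multiplier. No genericity is required of the dependence on $p$.

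The sign condition that limits the multipliers to order two is the positive maximum principle of Courrège [6]. The proof of the third result follows the scheme of the topological stability theory of Thom, Mather and Looijenga [8], with the Lipschitz stratifications of [17, 18] in place of Whitney stratifications. Equivalences of the type used in Proposition 4.3 go back to Tougeron and have been applied to constraint systems in [10].

Section 2 collects definitions and the results that we quote. Section 3 introduces the multipliers and proves the general estimate. Section 4 gives exact formulae, first for nondegenerate problems and then for generic ones.

## 2. Basic Definitions and Preliminaries

"Smooth" means $C^\infty$. Inequalities between vectors are componentwise, and $a<b$ means strict inequality in every component. The transpose of a matrix $A$ is $A^*$.

Let $\Omega$ be a subset of a Euclidean space, not necessarily closed, and let $u\in\Omega$. For $\varepsilon\ge0$ put

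$$\widehat N_\varepsilon(u;\Omega):=\Big\{u^*\ \Big|\ \limsup_{u'\to u,\ u'\in\Omega}\frac{\langle u^*,u'-u\rangle}{\|u'-u\|}\le\varepsilon\Big\}.$$

The *Fréchet normal cone* is $\widehat N:=\widehat N_0$. It is the polar of the contingent cone $T(u;\Omega)$. The *limiting normal cone* $N(u;\Omega)$ consists of all limits of $u_k^*\in\widehat N_{\varepsilon_k}(u_k;\Omega)$ with $u_k\to u$ in $\Omega$ and $\varepsilon_k\to0$.

The *limiting coderivative* of a multifunction $\mathcal H$ is

$$D^*\mathcal H(p,y)(y^*):=\{p^*\mid (p^*,-y^*)\in N((p,y);\operatorname{gph}\mathcal H)\}.$$

The *Fréchet coderivative* $\widehat D^*\mathcal H$ is defined with $\widehat N$ in place of $N$. The *contingent derivative* $D\mathcal H(p,y)$ has graph $T((p,y);\operatorname{gph}\mathcal H)$.

We say that $\mathcal H$ has the *Aubin property* at $(\bar p,\bar y)$ if, for some $L$,

$$\operatorname{dist}(y,\mathcal H(p'))\le L\|p-p'\|$$

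for all $p,p'$ near $\bar p$ and all $y\in\mathcal H(p)$ near $\bar y$. This implies $\widehat D^*\mathcal H(\bar p,\bar y)(0)=\{0\}$. If the graph is closed, the Aubin property is equivalent to $D^*\mathcal H(\bar p,\bar y)(0)=\{0\}$ by the Mordukhovich criterion [16, Theorem 4.10].

For problem (1.1) put $\ell:=m+r$, $h:=(f,g)$ and

$$G_{p,y}(z):=h(p,z)-(y,0),\qquad Z(p,y):=\{z\in\mathbb R^n\mid G_{p,y}(z)\le0\}.$$

Thus the indices $i\le m$ refer to objectives and the indices $i>m$ to constraints. Fix a closed ball $\mathbb B$ whose interior contains the compact set from the standing assumption. For $p$ near $\bar p$, the multifunction $Z$ is compact-valued and upper semicontinuous. By the definition of efficiency,

$$y\in\mathcal F(p)\iff Z(p,y)\neq\emptyset\text{ and the first }m\text{ components of }G_{p,y}\text{ vanish on }Z(p,y).\tag{2.1}$$

Strict inequalities persist under perturbation, so

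$$(p,y)\in\operatorname{cl}\operatorname{gph}\mathcal F\ \Longrightarrow\ \text{there is no }z\text{ with }G_{p,y}(z)<0.\tag{2.2}$$

For such $(p,y)$ and $G=G_{p,y}$, Gordan's theorem gives a *Fritz John multiplier* at each $z\in Z(p,y)$:

$$\lambda\in\mathbb R^\ell_+\setminus\{0\},\qquad \sum_i\lambda_i\nabla G_i(z)=0,\qquad \lambda_iG_i(z)=0\ \text{ for all }i.\tag{2.3}$$

The rest of this section is needed only in Subsection 4.2. A locally Lipschitz vector field *preserves* a set $\Omega$ if each of its trajectories is either contained in $\Omega$ or disjoint from it. This is a local property.

**Lemma 2.1.** *Let $\Omega=\Pi^{-1}(\Sigma)$, where $\Pi$ is a continuous mapping on an open set $O$ and $\Sigma$ is semialgebraic. If the vector fields $\eta_1,\dots,\eta_k$ on $O$ preserve $\Omega$ and $\theta_1,\dots,\theta_k$ are locally Lipschitz functions, then $\sum_j\theta_j\eta_j$ preserves $\Omega$.*

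*Proof.* A locally Lipschitz field preserves a relatively closed set if and only if it is orthogonal to all Fréchet normals at all points of that set. Necessity is clear, and sufficiency is Bony's theorem [3]. This condition is pointwise and linear, so the assertion holds for closed sets.

In general put $\Omega^0=\Omega$ and $\Omega^{i+1}=\operatorname{cl}\Omega^i\setminus\Omega^i$, with closures taken in $O$, and define $\Sigma^i$ likewise. We have $\Omega^1\subset\Pi^{-1}(\Sigma^1)$ and $\Omega^{i+2}=\Omega^i\cap\operatorname{cl}\Omega^{i+1}$. By induction, $\Omega^i\subset\Pi^{-1}(\Sigma^i)$. The dimensions of the semialgebraic sets $\Sigma^i$ decrease strictly, so $\Omega^i=\emptyset$ for large $i$. Hence $\Omega$ is a finite Boolean combination of the sets $\operatorname{cl}\Omega^i$. By continuity of flows, a field preserves $\Omega$ if and only if it preserves all of these closed sets. ∎

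**Lemma 2.2.** *Let $\Sigma,\Sigma'$ be semialgebraic subsets and $V$ a linear subspace of a Euclidean space $E$. Then $V$ is a countable union of smooth submanifolds $M$ with the following property. For every $c\in M$ and $v\in T_cM$ there is a Lipschitz vector field on a neighborhood of $c$ in $E$ which equals $v$ at $c$ and preserves $\Sigma$, $\Sigma'$ and $V$.*

*Proof.* By [18, Section 1], a closed ball in $E$ has a Lipschitz stratification compatible with any finite family of compact semialgebraic subsets. Taking Boolean combinations, it has one compatible with $\Sigma,\Sigma',V$. Such a stratification has the following extension property. Let a Lipschitz field tangent to the strata be given on a compact set lying between two consecutive skeleta. Then it extends to a Lipschitz field on the ball that is tangent to all strata.

Let $c$ be an interior point of the ball lying in a stratum of dimension $j$. Extend the field that equals $v$ at $c$ and $0$ on the $(j-1)$-skeleton. By uniqueness of trajectories, the extension preserves each stratum. It remains to take the strata contained in $V$, intersect them with the open ball, and let the radius run over $\mathbb N$. ∎

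Let $\mathcal E$ be the ring of smooth germs at $0\in\mathbb R^n$ and $\mathfrak m$ its maximal ideal. Spaces of smooth mappings carry the Whitney topology, in which residual sets are dense. The next lemma is Tougeron's theorem that finite singularity type fails only in infinite codimension, combined with Thom's transversality theorem.

**Lemma 2.3.** (See [21] and [8, Chapter III].) *For a residual set of $h^0\in C^\infty(\mathbb R^n,\mathbb R^\ell)$ the following holds. For every $z$ and every nonempty $J\subset\{1,\dots,\ell\}$, the germ $\gamma=(h^0_j(z+\cdot)-h^0_j(z))_{j\in J}$ satisfies*

$$\dim_{\mathbb R}\ \mathcal E^J\Big/\Big(\sum_{k=1}^n\mathcal E\,\partial_k\gamma+\sum_{j\in J}\gamma_j\,\mathcal E^J\Big)<\infty .$$

**Lemma 2.4.** (Malgrange's preparation theorem; see [9, Chapter IV].) *Let $Q$ be a finitely generated module over the ring of smooth germs at the origin in variables $(a,x)$. Let $\mathfrak b$ be the ideal generated by the coordinates of $a$. Any finitely many elements of $Q$ that span $Q/\mathfrak bQ$ over $\mathbb R$ generate $Q$ over the ring of smooth germs in $a$.*

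## 3. Coderivatives of $\mathcal F$ in General Smooth Vector Optimization Problems

Fix $\bar x\in\mathcal S(\bar p)$ and put

$$\bar y=f(\bar p,\bar x),\qquad G=G_{\bar p,\bar y},\qquad Z=Z(\bar p,\bar y).$$

By (2.1), $Z$ is the set of all efficient solutions with value $\bar y$. For an $\ell$-tuple $\Lambda$ of compactly supported distributions and $H\in\mathcal X:=C^\infty(\mathbb R^n,\mathbb R^\ell)$, we write $\Lambda(H)=\sum_i\Lambda_i(H_i)$.

**Definition 3.1.** A *second-order multiplier* at $(\bar p,\bar x)$ is an $\ell$-tuple $\Lambda$ of distributions supported in $Z$ such that:

- **(M1)** $\Lambda(\nabla G\,\xi)=0$ for every smooth vector field $\xi$ with $\xi(\bar x)=0$;
- **(M2)** $G_i\Lambda_i=0$ and $G_j\Lambda_i\ge0$ for all $i\le\ell$ and $j\le m$;
- **(M3)** $\Lambda_i(s)\le0$ for all $i$ and every smooth $s\ge0$ with $s(\bar x)=0$.

With $\Lambda$ we associate the vectors

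$$p_\Lambda:=\big(\Lambda(\partial_{p_k}h(\bar p,\cdot))\big)_{k\le d},\qquad x_\Lambda:=-\big(\Lambda(\partial_kG)\big)_{k\le n},\qquad y_\Lambda:=\big(\Lambda_i(1)\big)_{i\le m}.$$

The set of second-order multipliers with $x_\Lambda=x^*$ and $y_\Lambda=y^*$ is denoted by $\mathcal M_{\bar p,\bar x}(x^*,y^*)$.

If $x_\Lambda=0$, then (M1) becomes the Lagrange equation $\sum_i\nabla G_i\,\Lambda_i=0$. A classical multiplier $\lambda$ gives the second-order multiplier $\lambda\delta_{\bar x}$. The next lemma explains the name.

**Lemma 3.2.** *Let $\Lambda$ be a second-order multiplier.*

(i) *Each $\Lambda_i$ has order at most two, and is a nonpositive measure off $\bar x$. If $\Lambda$ vanishes on all polynomial mappings of degree at most two, then $\Lambda=0$.*

(ii) *If $\bar x$ is isolated in $Z$, then the part of $\Lambda_i$ supported at $\bar x$ has the form*

$$s\mapsto\alpha\,s(\bar x)+\langle b,\nabla s(\bar x)\rangle-\tfrac12\operatorname{tr}\big(R\,\nabla^2s(\bar x)\big)\tag{3.1}$$

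*with $R$ symmetric and positive semidefinite.*

*Proof.* Let $\|\cdot\|_2$ be the norm of $C^2(\mathbb B)$. If $s$ and $\nabla s$ vanish at $\bar x$, Taylor's formula gives

$$|s(z)|\le c\,\|s\|_2\,\|z-\bar x\|^2\quad\text{for }z\in\mathbb B,\tag{3.2}$$

with $c$ independent of $s$. After multiplication by a cutoff function, (M3) yields $|\Lambda_i(s)|\le c\|s\|_2\,|\Lambda_i(\|\cdot-\bar x\|^2)|$. Together with (M3) this proves (i). A distribution of order at most two supported at $\bar x$ has the form (3.1). Applying (M3) to $s=\langle w,\cdot-\bar x\rangle^2$, cut off near $\bar x$, gives $\langle Rw,w\rangle\ge0$. ∎

Write $[\alpha,b,R]$ for the distribution (3.1). For a smooth function $\varphi$,

$$\varphi\cdot[\alpha,b,R]=\big[\,[\alpha,b,R](\varphi),\ \ \varphi(\bar x)b-R\nabla\varphi(\bar x),\ \ \varphi(\bar x)R\,\big].\tag{3.3}$$

Also, $[\alpha,b,R]\ge0$ if and only if $\alpha\ge0$, $b=0$ and $R=0$. Thus, when $Z$ is finite, Definition 3.1 is a finite system of linear and semidefinite constraints. Its coefficients are derivatives of the data of order at most three.

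The following example shows that classical multipliers do not suffice when $y^*\notin K$.

**Example 3.3.** Let $d=n=1$, $f(p,x)=(x,(x-p)^2)$, $g(p,x)=x^2-1$ and $\bar p=\bar x=0$. For small $p$,

$$\mathcal F(p)=\{(x,(x-p)^2)\mid-1\le x\le p\}.$$

Hence $\widehat D^*\mathcal F(0,0)(y^*)$ equals $\{y_1^*\}$ if $y_1^*\le0$, and is empty otherwise. The classical Lagrange equation holds only if $y_1^*=0$.

By (3.3), the second-order multipliers with $x_\Lambda=0$ are

$$\Lambda_1=[-2b,0,0],\qquad\Lambda_2=[\alpha,b,0],\qquad\Lambda_3=0,\qquad b\ge0 .$$

They have $y_\Lambda=(-2b,\alpha)$ and $p_\Lambda=-2b$, so they reproduce the coderivative exactly.

We now construct efficient solutions of nearby problems. Write $u=(p,x,y)$ and $\bar u=(\bar p,\bar x,\bar y)$, and put

$$\Omega:=\{(p,x,f(p,x))\mid x\in\mathcal S(p)\},\qquad \Phi(u)(z):=G_{p,y}(z+x-\bar x).$$

By (2.2), every $u\in\operatorname{cl}\Omega$ satisfies

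$$\Phi(u)(\bar x)\in\{0\}\times\mathbb R^r_-,\qquad\text{and there is no }z\text{ with }\Phi(u)(z)<0.\tag{3.4}$$

Let $\Phi'v\in\mathcal X$ be the derivative of $\Phi$ at $\bar u$ in the direction $v$. Then

$$\Lambda(\Phi'v)=\langle u_\Lambda,v\rangle,\qquad\text{where }u_\Lambda:=(p_\Lambda,-x_\Lambda,-y_\Lambda).$$

Let $\mathcal Q$ be the convex cone of pairs $(\xi,\sigma)$ of the following kind. The first entry is a smooth vector field with $\xi(\bar x)=0$. The second is a smooth $\ell\times\ell$ matrix function with $\sigma_{ij}\ge0$ for $i\ne j$, and $\sigma_{ij}(\bar x)=0$ for $i\ne j$, $j>m$. Put

$$\mathcal P:=\{H\in\mathcal X\mid H\ge0\text{ on }\mathbb B,\ H(\bar x)=0\},\qquad \mathcal C:=\{\nabla G\,\xi-\sigma G\mid(\xi,\sigma)\in\mathcal Q\}+\mathcal P .$$

The cone $\mathcal C$ consists of infinitesimal changes of $G$ that keep $\bar x$ efficient.

**Proposition 3.4.** *Every linear functional on $\mathcal X$ that is nonpositive on $\mathcal C$ is a second-order multiplier. Moreover, let $W\subset\mathbb R^{d+n+m}$ be a linear subspace such that $\Lambda=0$ is the only second-order multiplier with $u_\Lambda\perp W$. Then the following hold.*

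(i) $\Phi'W-\mathcal C=\mathcal X$.

(ii) *Let $v\in W$, $\Phi'v\in\mathcal C$ and $\varepsilon>0$. There is a continuous $W$-valued mapping $\mathbf v(u,t)$, defined near $(\bar u,0)$, such that $\|\mathbf v(\bar u,0)-v\|<\varepsilon$ and*

$$u+t\,\mathbf v(u,t)\in\Omega\quad\text{for all }u\in\operatorname{cl}\Omega\text{ near }\bar u\text{ and all small }t>0 .$$

*Proof.* Let $\Lambda\le0$ on $\mathcal C$. Since $\Lambda\le0$ on $\mathcal P$, (3.2) shows that $\Lambda$ is bounded for $\|\cdot\|_2$. It is therefore a tuple of compactly supported distributions, and (M1)–(M3) follow from the definition of $\mathcal C$. Let $s\ge0$ have compact support in $\{G_j>0\}$. Then $\Lambda_i(s)\le0$ by (M3), while the choice $\sigma_{ij}=s/G_j$ gives $\Lambda_i(s)\ge0$. Hence $\Lambda$ is supported in $Z$.

Below, $\omega(z):=\|z-\bar x\|^2(1,\dots,1)$ and $j^1H:=(H(\bar x),\nabla H(\bar x))$. Note that $j^1H=0$ for $H\in\mathcal P$.

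(i) Put $\mathcal K=\Phi'W-\mathcal C$. A linear functional that is nonnegative on $\mathcal K$ is a second-order multiplier with $u_\Lambda\perp W$, so it is zero. Separation in the finite-dimensional space of 1-jets shows that $j^1\mathcal K$ is that whole space.

Thus every $H\in\mathcal X$ can be written as $H_1+H_0$ with $H_1\in\mathcal K$ and $j^1H_0=0$. By (3.2),

$$-\omega+tH=tH_1-(\omega-tH_0)\in\mathcal K\quad\text{for small }t>0 .$$

So the convex cone $\mathcal K$ has an algebraic interior point. If $\mathcal K\ne\mathcal X$, the algebraic separation theorem would give a nonzero functional that is nonnegative on $\mathcal K$. This is impossible.

(ii) By (i) there is $v_1\in W$ with $\Phi'v_1\in\omega+\mathcal C$. Replacing $v$ by $v+\kappa v_1$ with small $\kappa>0$, we may assume $\Phi'v\in\kappa\omega+\mathcal C$. For $w=(v',\xi,\sigma)$ define

$$\Delta(u,w)(z):=\Phi(u+v')(z)-(I-\sigma(z))\,\Phi(u)(z+\xi(z)),\qquad Lw:=\Phi'v'-\nabla G\,\xi+\sigma G .$$

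Choose $w_0\in W\times\mathcal Q$ with first entry $v$ and $Lw_0\in\kappa\omega+\mathcal P$. By (i) there are $w_1,\dots,w_k\in W\times\mathcal Q$ such that the jets $j^1Lw_i$ positively span the space of 1-jets. Hence $\sum_i\bar\theta_i\,j^1Lw_i=0$ for some $\bar\theta>0$, which may be taken arbitrarily small. For small $\bar\theta$, (3.2) gives

$$L\Big(w_0+\sum_i\bar\theta_iw_i\Big)\ge\tfrac\kappa2\,\omega\quad\text{on }\mathbb B .$$

Put $w(\theta)=w_0+\sum_i\theta_iw_i$. The function $t^{-1}\Delta(u,tw(\theta))(z)$ extends smoothly to $t=0$, and at $(u,t)=(\bar u,0)$ it equals $Lw(\theta)(z)$. The implicit function theorem gives a continuous $\theta(u,t)>0$, with $\theta(\bar u,0)=\bar\theta$, for which the 1-jet of this function at $\bar x$ vanishes. By continuity and (3.2),

$$\Delta:=\Delta\big(u,tw(\theta(u,t))\big)\ \text{ satisfies }\ \Delta(\bar x)=0\ \text{ and }\ \Delta\ge\tfrac{t\kappa}4\,\omega\ \text{ on }\mathbb B\tag{3.5}$$

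for $u$ near $\bar u$ and small $t>0$.

Let $\mathbf v(u,t)$ be the first entry of $w(\theta(u,t))$, and let $\xi,\sigma$ be the other two entries of $tw(\theta(u,t))$. Take $u\in\operatorname{cl}\Omega$ and put $u'=(p',x',y')=u+t\mathbf v(u,t)$.

By (3.4) and the definition of $\mathcal Q$, we have $\sigma_{ij}(\bar x)\Phi_j(u)(\bar x)=0$ for $i\ne j$. Hence

$$\Phi_i(u')(\bar x)=(1-\sigma_{ii}(\bar x))\,\Phi_i(u)(\bar x).$$

This shows that $x'\in C(p')$ and $f(p',x')=y'$.

Suppose that $\Phi(u')(z)\le0$ for some $z\ne\bar x$. Then $z\in\mathbb B$, and (3.5) gives

$$(I-\sigma(z))\,\Phi(u)(z+\xi(z))<0 .$$

The matrix $\sigma(z)$ is small and has nonnegative off-diagonal entries. So $I-\sigma(z)$ has an inverse with nonnegative entries, and $\Phi(u)(z+\xi(z))<0$. This contradicts (3.4). Thus $Z(p',y')=\{x'\}$, and $u'\in\Omega$ by (2.1). ∎

We shall use two conditions at $\bar x$. The first is a qualification condition, and the second is stronger:

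$$\Lambda\in\mathcal M_{\bar p,\bar x}(0,0),\ \ p_\Lambda=0\quad\Longrightarrow\quad\Lambda=0;\tag{Q}$$

$$\mathcal M_{\bar p,\bar x}(0,0)=\{0\}.\tag{A}$$

By Lemma 3.2(i), condition (Q) holds whenever every polynomial mapping of degree at most two agrees near $Z$ with $\nabla_ph(\bar p,\cdot)q$ for some $q$.

**Theorem 3.5.** *Let $\bar y\in\mathcal F(\bar p)$ and $Z=Z(\bar p,\bar y)$.*

(i) *If* (Q) *holds at $\bar x\in Z$, then*

$$D^*\mathcal S(\bar p,\bar x)(x^*)\subset\{p_\Lambda\mid\Lambda\in\mathcal M_{\bar p,\bar x}(x^*,0)\}\quad\text{for all }x^*\in\mathbb R^n.\tag{3.6}$$

*If* (Q) *holds at every point of $Z$, then*

$$D^*\mathcal F(\bar p,\bar y)(y^*)\subset\bigcup_{\bar x\in Z}\{p_\Lambda\mid\Lambda\in\mathcal M_{\bar p,\bar x}(0,y^*)\}\quad\text{for all }y^*\in\mathbb R^m.\tag{3.7}$$

(ii) *If* (A) *holds at $\bar x\in Z$, then $\mathcal S$ has the Aubin property at $(\bar p,\bar x)$. If* (A) *holds at every point of $Z$, then $\mathcal F$ has the Aubin property at $(\bar p,\bar y)$.*

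*Proof.* (i) Under (Q), Proposition 3.4 applies with $W=\mathbb R^{d+n+m}$. We claim that

$$N(\bar u;\operatorname{cl}\Omega)\subset\{u_\Lambda\mid\Lambda\text{ is a second-order multiplier}\}.\tag{3.8}$$

Let $u^*=\lim u_k^*$, where $u_k^*\in\widehat N_{\varepsilon_k}(u_k;\operatorname{cl}\Omega)$, $u_k\to\bar u$ and $\varepsilon_k\to0$. For $\mathbf v$ as in Proposition 3.4(ii),

$$\langle u_k^*,\mathbf v(u_k,0)\rangle\le\varepsilon_k\|\mathbf v(u_k,0)\| .$$

Letting $k\to\infty$ and then $\varepsilon\to0$, we get $\langle u^*,v\rangle\le0$ whenever $\Phi'v\in\mathcal C$. Define

$$\beta(H):=\sup\{\langle u^*,v\rangle\mid\Phi'v\in H+\mathcal C\},\qquad H\in\mathcal X .$$

This function is superadditive and positively homogeneous, with $\beta(0)=0$. By Proposition 3.4(i) it never equals $-\infty$, so it is finite. The Hahn–Banach theorem gives a linear functional $\Lambda\ge\beta$. Then

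$$\Lambda(\Phi'v)-\Lambda(H)\ge\langle u^*,v\rangle\quad\text{for all }v\text{ and all }H\in\mathcal C .$$

Hence $\Lambda\le0$ on $\mathcal C$ and $u_\Lambda=u^*$. This proves (3.8).

If $(p^*,-x^*)$ is an $\varepsilon$-normal to $\operatorname{gph}\mathcal S$, then $(p^*,-x^*,0)$ is an $\varepsilon$-normal to $\operatorname{cl}\Omega$ at the corresponding point. This gives (3.6).

Likewise, an $\varepsilon_k$-normal $(p_k^*,-y_k^*)$ to $\operatorname{gph}\mathcal F$ at $(p_k,y_k)$ gives the $\varepsilon_k$-normal $(p_k^*,0,-y_k^*)$ to $\operatorname{cl}\Omega$ at any $(p_k,x_k,y_k)\in\Omega$. If $(p_k,y_k)\to(\bar p,\bar y)$, a subsequence of $(x_k)$ converges to a point of $Z$. This gives (3.7).

(ii) By (3.8), (A) and the Mordukhovich criterion, the multifunction $p\mapsto\{(x,y)\mid(p,x,y)\in\operatorname{cl}\Omega\}$ has the Aubin property at $\bar u$.

Under (A), Proposition 3.4(ii) also applies with $W=\{0\}\times\mathbb R^n\times\mathbb R^m$ and $v=0$. Hence every point of $\operatorname{cl}\Omega$ near $\bar u$ is a limit of points of $\Omega$ with the same parameter. The Aubin property of $\mathcal S$ follows.

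Finally, if $(p,x,y)\in\Omega$ and $(p,y)$ is near $(\bar p,\bar y)$, then $x$ is near the compact set $Z$. A finite covering of $Z$ and the Lipschitz continuity of $f$ give the assertion for $\mathcal F$. ∎

The next example shows that (3.7) becomes false if the second-order terms are dropped.

**Example 3.6.** Let $d=n=m=2$, $g(p,x)=\|x\|^2-1$ and $f=(x_1,\varphi)$, where

$$\varphi(p,x)=x_1^2+(x_1+p_1)x_2^2+x_2^4+p_2x_2 .$$

Take $\bar p=\bar x=0$. Since $\varphi(0,x)>0$ for $x\neq0$, we have $Z=\{0\}$. By (3.3), the second-order multipliers with $x_\Lambda=0$ are

$$\Lambda_1=[\rho-2b_1,0,0],\qquad\Lambda_2=[\alpha,(b_1,b_2),\operatorname{diag}(0,\rho)],\qquad\Lambda_3=0,\qquad b_1,\rho\ge0 .$$

They have $p_\Lambda=(-\rho,b_2)$ and $y_\Lambda=(\rho-2b_1,\alpha)$. In particular, (Q) holds.

An efficient solution $x$ near $0$ minimizes $\varphi(p,\cdot)$ locally on $\{z\mid z_1\le x_1\}$. Hence

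$$2x_1+x_2^2\le0,\qquad 2(x_1+p_1)+12x_2^2\ge0 .$$

It follows that $11y_1\le p_1$ on $\operatorname{gph}\mathcal F$ near the origin. So $(-1,0)\in\widehat D^*\mathcal F(0,0)(-11,0)$, and this element can be represented only with $\rho=1$.

## 4. Coderivatives of $\mathcal F$ in Special Classes of Smooth Vector Optimization Problems

### 4.1. Problems with unique Fritz John multipliers

We keep the notation of Section 3 and put $I(z)=\{i\mid G_i(z)=0\}$. The following assumption is a version of Smale's rank assumption [19].

**(R)** *The set $Z$ is finite. At every $z\in Z$, the linear relations among the gradients $\nabla G_i(z)$, $i\in I(z)$, form a one-dimensional space. The Fritz John multiplier at $\bar x$ is positive for every active constraint and for at least one objective.*

The other objectives may have zero multipliers, and no second-order sufficient condition is imposed.

**Proposition 4.1.** *Under* (R), *every second-order multiplier $\Lambda$ satisfies $u_\Lambda\in\widehat N(\bar u;\Omega)$.*

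*Proof.* Let $u_k\in\Omega$, $t_k\downarrow0$ and $(u_k-\bar u)/t_k\to v$. Put $H=\Phi'v$. We must show that $\Lambda(H)\le0$. The part of $\Lambda$ supported at one point $z\in Z$ again satisfies (M1)–(M3). So we may assume that $\Lambda$ is supported at $z$. Let $\lambda$ be the Fritz John multiplier of unit norm at $z$.

Suppose first that $z\ne\bar x$. Then (M1)–(M3) and (R) give $\Lambda=-a\lambda\delta_z$ with $a\ge0$. If $\langle\lambda,H(z)\rangle<0$, then by (R) there is $w$ with

$$H_i(z)+\langle\nabla G_i(z),w\rangle<0\quad\text{for all }i\in I(z).$$

This gives $\Phi(u_k)(z+t_kw)<0$ for large $k$, contrary to (3.4). Hence $\Lambda(H)\le0$.

Now let $z=\bar x$. Number the objectives so that $\lambda_1>0$, and put $I=I(\bar x)$ and $I'=I\setminus\{1\}$. By (M2), $\Lambda_i=0$ for $i\notin I$. Unit Fritz John multipliers at the points $u_k$ converge to $\lambda$. So every constraint in $I$ stays active, and $\Phi_i(u_k)(\bar x)=0$ for $i\in I$ and large $k$.

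The gradients with indices in $I'$ are linearly independent. We may therefore use a chart centered at $\bar x$ in which the $G_i$, $i\in I'$, are coordinate functions $z_i$. There is a smooth family of local diffeomorphisms $\phi_u$ with $\phi_{\bar u}=\mathrm{id}$, $\phi_u(0)=0$ and

$$\Phi_i(u)\circ\phi_u=z_i+\Phi_i(u)(0)\quad\text{for }i\in I' .$$

Put $\psi_k=\Phi_1(u_k)\circ\phi_{u_k}$. Then $\psi_k(0)=0$. By (3.4), $\psi_k\ge0$ near $0$ on the cone $\{z_i\le0,\ i\in I'\}$.

The quotients $(\Phi(u_k)\circ\phi_{u_k}-G)/t_k$ converge smoothly near $0$ to $H+\nabla G\,\xi$, for some $\xi$ with $\xi(0)=0$. By (M1) and (M2),

$$\Lambda(H)=\lim_k\Lambda_1(\psi_k)/t_k .\tag{4.1}$$

We claim that $z_j\Lambda_1\ge0$ for all $j\in I'$. For objectives this is (M2). For a constraint $j$, apply (M1) to the fields $s\,z_j\partial_j$ and use $z_j\Lambda_j=0$. This gives $(\partial_jG_1)\,z_j\Lambda_1=0$. Since $\partial_jG_1(0)=-\lambda_j/\lambda_1\ne0$, we get $z_j\Lambda_1=0$.

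Write $\Lambda_1=[\alpha,b,R]$ in the chart. By (3.3), the claim says that $b_j\ge0$ and $Re_j=0$ for $j\in I'$. The minimality of $\psi_k$ at $0$ shows three things: $\partial_j\psi_k(0)\le0$ for $j\in I'$; the other first derivatives vanish; and $\nabla^2\psi_k(0)$ is positive semidefinite on $\{z_j=0,\ j\in I'\}$. Hence $\Lambda_1(\psi_k)\le0$, and (4.1) completes the proof. ∎

**Theorem 4.2.** *Let* (Q) *and* (R) *hold at $\bar x\in\mathcal S(\bar p)$.*

(i) *For all $x^*\in\mathbb R^n$,*

$$\widehat D^*\mathcal S(\bar p,\bar x)(x^*)=D^*\mathcal S(\bar p,\bar x)(x^*)=\{p_\Lambda\mid\Lambda\in\mathcal M_{\bar p,\bar x}(x^*,0)\}.$$

*Moreover, $\mathcal S$ has the Aubin property at $(\bar p,\bar x)$ if and only if* (A) *holds.*

(ii) *Suppose also that $Z=\{\bar x\}$ and that the quadratic form $\sum_i\lambda_i\nabla^2G_i(\bar x)$ is nondegenerate on $\{w\mid\langle\nabla G_i(\bar x),w\rangle=0,\ i\in I(\bar x)\}$, where $\lambda$ is the Fritz John multiplier. Then for all $y^*\in\mathbb R^m$,*

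$$\widehat D^*\mathcal F(\bar p,\bar y)(y^*)=D^*\mathcal F(\bar p,\bar y)(y^*)=\{p_\Lambda\mid\Lambda\in\mathcal M_{\bar p,\bar x}(0,y^*)\}.$$

*Moreover, $\mathcal F$ has the Aubin property at $(\bar p,\bar y)$ if and only if* (A) *holds.*

*Proof.* (i) On $\Omega$, the variable $y$ is a locally Lipschitz function of $(p,x)$. So $(p^*,-x^*,0)\in\widehat N(\bar u;\Omega)$ implies $p^*\in\widehat D^*\mathcal S(\bar p,\bar x)(x^*)$. Proposition 4.1 and (3.6) now give the equalities.

If $\mathcal S$ has the Aubin property, then $p_\Lambda=0$ for every $\Lambda\in\mathcal M_{\bar p,\bar x}(0,0)$, and (Q) gives (A). The converse is Theorem 3.5(ii).

(ii) Let $(p,x,y)\in\Omega$ with $(p,y)$ near $(\bar p,\bar y)$. Since $Z=\{\bar x\}$, the point $x$ is near $\bar x$. As in the preceding proof, there is $\mu$ near $(\lambda_i/\lambda_1)_{i\in I'}$ with

$$\nabla_xh_1(p,x)+\sum_{i\in I'}\mu_i\nabla_xh_i(p,x)=0,\qquad (G_{p,y})_i(x)=0\quad(i\in I').$$

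The Jacobian of this system in $(x,\mu)$ is invertible at the reference point. Hence $x$ is a locally Lipschitz function of $(p,y)$ on $\Omega$. We conclude as in (i), using (3.7). ∎

For one objective and an interior minimizer, (A) says that the minimizer is unique and has a positive definite Hessian. Theorem 4.2 thus extends the classical scalar criterion.

### 4.2. Generic problems

We now drop (Q) and (R). Multipliers need not be unique, several solutions may have the same value, and Hessians may degenerate. The first step is to replace the smooth data locally by polynomials.

For $\gamma\in\mathcal E^J$, let $\mathcal T(\gamma)\subset\mathcal E^J$ be the submodule generated by $\partial_1\gamma,\dots,\partial_n\gamma$ and the elements $\gamma_je_j$, $j\in J$. Let $\mathbb P_D$ be the space of polynomial mappings $\mathbb R^n\to\mathbb R^\ell$ of degree at most $D$.

**Proposition 4.3.** *Let $\gamma(a,x)\in\mathbb R^\ell$ be smooth near $(0,0)$, and suppose that $\mathfrak m^k\mathcal E^\ell\subset\mathcal T(\gamma(0,\cdot))$ for some $k\ge1$. Let $j(a)\in\mathbb P_{2k}$ be the Taylor polynomial of $\gamma(a,\cdot)$ at $0$. Then there are a smooth mapping $a\mapsto\Pi(a)\in\mathbb P_{2k}$ and a smooth family of local diffeomorphisms $\phi_a$ fixing $0$ such that*

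$$\Pi(a)=j(a)+O(\|a\|^2),\qquad\Pi(a)(0)=\gamma(a,0),\tag{4.2}$$

*and, for all $i$ and all $(a,x)$ near $(0,0)$,*

$$\operatorname{sign}\gamma_i(a,\phi_a(x))=\operatorname{sign}\Pi_i(a)(x).\tag{4.3}$$

*Proof.* Put $\bar c=j(0)$ and $\Xi(a,x)=\gamma(a,x)-j(a)(x)$. For $\tau\in\mathbb R$ and $c\in\mathbb P_{2k}$ let

$$\Gamma(\tau,a,c,x):=c(x)+\tau\,\Xi(a,x).$$

Fix $\tau_0\in[0,1]$, and let $\mathcal A$ be the ring of smooth germs at $(\tau_0,0,\bar c,0)$. Let $\mathfrak x$ be the ideal generated by the coordinates of $x$, and $\mathfrak a$ the ideal generated by those of $a$ and $c-\bar c$. Let $\mathcal T\subset\mathcal A^\ell$ be generated by the $x$-derivatives of $\Gamma$ and the elements $\Gamma_ie_i$.

We have $\Xi\in\mathfrak x^{2k+1}\mathcal A^\ell$. So the generators of $\mathcal T$ agree with those of $\mathcal T(\gamma(0,\cdot))$ modulo $(\mathfrak a+\mathfrak x^{2k})\mathcal A^\ell$. The hypothesis gives

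$$\mathfrak x^k\mathcal A^\ell\subset\mathcal T+\mathfrak a\mathcal A^\ell+\mathfrak x^{k+1}\mathcal A^\ell .$$

Nakayama's lemma removes the last term. Applying the resulting inclusion twice, we obtain

$$\mathfrak x^k\mathcal A^\ell\subset\mathcal T+\mathfrak a\mathcal A^\ell,\qquad\mathfrak x^{2k}\mathcal A^\ell\subset\mathcal T+\mathfrak a^2\mathcal A^\ell .$$

By the first inclusion and Lemma 2.4, every element of $\mathcal A^\ell$ is congruent modulo $\mathcal T$ to a polynomial in $x$ of degree less than $k$, with coefficients smooth in $(\tau,a,c)$. By the second, for elements of $\mathfrak x^{2k}\mathcal A^\ell$ these coefficients can be chosen to be $O(\|a\|^2+\|c-\bar c\|^2)$.

Write $\Xi=\sum_ix_i\Xi^i$ with $\Xi^i\in\mathfrak x^{2k}\mathcal A^\ell$, and apply this to each $\Xi^i$. We get

$$\Xi=\nabla_x\Gamma\,\xi+\operatorname{diag}(\beta)\,\Gamma+\pi(\tau,a,c)(x).\tag{4.4}$$

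Here $\xi,\beta,\pi$ are smooth, $\pi$ takes values in $\mathbb P_{2k}$, both $\xi$ and $\pi$ vanish at $x=0$, and $\pi=O(\|a\|^2+\|c-\bar c\|^2)$. A partition of unity in $\tau$ gives (4.4), with the same properties, near the whole segment $[0,1]\times\{(0,\bar c,0)\}$.

Consider the system

$$\dot\tau=1,\qquad\dot a=0,\qquad\dot c=-\pi,\qquad\dot x=-\xi .$$

The segment is a trajectory, so nearby trajectories exist for $0\le\tau\le1$. By (4.4), $\dot\Gamma_i=\beta_i\Gamma_i$ along trajectories, so the signs of the $\Gamma_i$ are constant. The equation for $c$ does not involve $x$. The hyperplane section $x=0$ and the constant term of $c$ are invariant.

Start at $\tau=1$ with $c=j(a)$, where $\Gamma=\gamma(a,\cdot)$, and flow back to $\tau=0$. Let $\Pi(a)$ be the final value of $c$, and let $\phi_a$ be the inverse of the resulting map in $x$. Then (4.3) holds. Since $c-\bar c=O(\|a\|)$ along the trajectory, (4.2) holds as well. ∎

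We next define the generic class. Fix positive integers $D,s$ and a number $\rho\in\{1,\frac12,\frac13,\dots\}$. Let $E=(\mathbb P_D)^s$, with elements $c=(c^1,\dots,c^s)$. Define three semialgebraic subsets of $E$:

- $\Sigma$ consists of those $c$ for which at least one of the sets $Z^\nu=\{x\mid\|x\|\le\rho,\ c^\nu(x)\le0\}$ is nonempty and, for every $\nu$, the components $c^\nu_1,\dots,c^\nu_m$ vanish on $Z^\nu$;
- $V:=\{c\mid c_1^1(0)=\dots=c_m^1(0)=0\}$;
- $\Sigma':=\{c\in\Sigma\cap V\mid c^1(0)\le0\}$.

Fix a countable family of manifolds $M\subset V$ as in Lemma 2.2. For $h^0=(f^0,g^0)\in C^\infty(\mathbb R^n,\mathbb R^\ell)$ and distinct points $z_1,\dots,z_s$, put

$$\mathcal J(z_1,\dots,z_s):=\big(j^Dh^0(z_\nu)-(f^0(z_1),0)\big)_{\nu\le s}\in V,$$

where $j^Dh^0(z)$ is the Taylor polynomial of $h^0(z+\cdot)$ at $0$.

Let $\mathcal G$ be the set of all $h^0$ that satisfy the conclusion of Lemma 2.3 and for which $\mathcal J$ is transverse in $V$ to every $M$, for all $D,s,\rho$. The mapping $\mathcal J$ is the multijet of $h^0$ followed by a submersion onto $V$, and there are only countably many conditions. By the multijet transversality theorem [9, Chapter II, Theorem 4.13], **$\mathcal G$ is residual**. It depends only on $n$, $m$ and $r$.

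**Theorem 4.4.** *Suppose that $h(\bar p,\cdot)\in\mathcal G$. Then there are an open ball $U$ centered at $\bar p$ and bounded Lipschitz mappings*

$$A:U\times\mathbb R^m\to\mathbb R^{m\times d},\qquad B:U\times\mathbb R^n\to\mathbb R^{n\times d}$$

*with the following properties.*

(i) *For every $q\in\mathbb R^d$, the vector field $(q,A(p,y)q)$ preserves $\operatorname{gph}\mathcal F$, and $(q,B(p,x)q)$ preserves $\operatorname{gph}\mathcal S$.*

(ii) *For all $p,p'\in U$ there is a bi-Lipschitz homeomorphism $\Theta_{p,p'}$ of $\mathbb R^m$ that maps $\mathcal F(p)$ onto $\mathcal F(p')$. The supremum norm and the Lipschitz constant of $\Theta_{p,p'}-\mathrm{id}$ are at most $L\|p-p'\|$, with $L$ independent of $p,p'$.*

(iii) *For all $p\in U$, $y\in\mathcal F(p)$, $q\in\mathbb R^d$ and $y^*\in\mathbb R^m$,*

$$D\mathcal F(p,y)(q)=A(p,y)q+T(y;\mathcal F(p)),$$

$$D^*\mathcal F(p,y)(y^*)=\begin{cases}\{A(p,y)^*y^*\}&\text{if }-y^*\in N(y;\mathcal F(p)),\\ \emptyset&\text{otherwise.}\end{cases}\tag{4.5}$$

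*Formula* (4.5) *also holds with $\widehat D^*$ and $\widehat N$ in place of $D^*$ and $N$.*

(iv) *In the first case of* (4.5), *$A(p,y)^*y^*=p_\Lambda$ for some $x\in Z(p,y)$ and some $\Lambda\in\mathcal M_{p,x}(0,y^*)$.*

*Assertions* (ii) *and* (iii) *also hold for $\mathcal S$, with $\mathbb R^n$ and $B$ in place of $\mathbb R^m$ and $A$.*

*Proof.* In Steps 1–3 we fix $\bar y$ with $(\bar p,\bar y)\in\operatorname{cl}\operatorname{gph}\mathcal F$. The point $\bar y$ need not be efficient. Put $G=G_{\bar p,\bar y}$ and $Z=Z(\bar p,\bar y)$. By compactness, some $z_1\in Z$ satisfies $f(\bar p,z_1)=\bar y$.

*Step 1: the germs of $G$ have finite codimension, and $Z$ is finite.* Let $z\in Z$, $\gamma=G(z+\cdot)$ and $I=\{i\mid\gamma_i(0)=0\}$. For $J\subset I$ put $Q_J=\mathcal E^J/\mathcal T(\gamma_J)$.

We show by induction on $|J|$ that $Q_J$ is finite-dimensional, starting from $Q_\emptyset=0$. By Lemma 2.3, $Q_J/\sum_{j\in J}\gamma_jQ_J$ is finite-dimensional. Multiplication by $\gamma_j$ kills the class of $e_j$. So $\gamma_jQ_J$ is a quotient of $Q_J/\mathcal Ee_j\cong Q_{J\setminus\{j\}}$, and the induction is complete.

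For $i\notin I$ we have $e_i\in\mathcal T(\gamma)$. Hence $\mathcal E^\ell/\mathcal T(\gamma)\cong Q_I$, and Nakayama's lemma gives

$$\mathfrak m^k\mathcal E^\ell\subset\mathcal T(\gamma)\quad\text{for some }k\ge1.\tag{4.6}$$

In particular, $\|x\|^{2k}e_i\in\mathcal T(\gamma)$ for every $i$. Suppose that $z+x\in Z$ with $x$ small. By (2.3), a Fritz John multiplier $\lambda$ at $z+x$ annihilates the values at $x$ of the generators of $\mathcal T(\gamma)$. Hence $\|x\|^{2k}\lambda=0$, and $x=0$. Thus the compact set $Z$ is discrete. Write $Z=\{z_1,\dots,z_s\}$, and choose $k$ so that (4.6) holds at all of these points.

*Step 2: a semialgebraic model.* Put $D=2k$. Introduce the parameter $a=(p,y,\zeta)$, where $\zeta=(\zeta_1,\dots,\zeta_s)$, near $\bar a=(\bar p,\bar y,z_1,\dots,z_s)$. Apply Proposition 4.3 to each of the families $G_{p,y}(\zeta_\nu+x)$. We obtain a smooth mapping $\Pi=(\Pi^1,\dots,\Pi^s)$ into $E$ and local diffeomorphisms $\phi_a^\nu$.

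Choose $\rho\in\{1,\frac12,\dots\}$ so small that (4.3) holds for $\|x\|\le\rho$ and $a$ near $\bar a$. The sets $\{\zeta_\nu+\phi_a^\nu(x)\mid\|x\|\le\rho\}$ contain fixed neighborhoods of the points $z_\nu$. By upper semicontinuity, they cover $Z(p,y)$ for $a$ near $\bar a$. Now (2.1) and (4.3) give

$$y\in\mathcal F(p)\iff\Pi(p,y,\zeta)\in\Sigma .\tag{4.7}$$

Put $\Pi'(p,\zeta)=\Pi(p,f(p,\zeta_1),\zeta)$. By the second relation in (4.2), $\Pi'$ takes values in $V$, and

$$\zeta_1\in\mathcal S(p)\iff\Pi'(p,\zeta)\in\Sigma' .\tag{4.8}$$

The point $\bar c=\Pi(\bar a)=\mathcal J(z_1,\dots,z_s)$ lies on one of the manifolds $M$. By the first relation in (4.2), $\nabla_\zeta\Pi'=\nabla\mathcal J$ at the reference point, and the range of $\nabla_y\Pi(\bar a)$ is a complement of $V$ in $E$. Since $h(\bar p,\cdot)\in\mathcal G$, we have at the reference point

$$\operatorname{range}\nabla_\zeta\Pi'+T_{\bar c}M=V,\qquad\operatorname{range}\nabla_{(y,\zeta)}\Pi+T_{\bar c}M=E.\tag{4.9}$$

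*Step 3: local velocity fields.* By Lemma 2.2, there are Lipschitz fields $\eta_j$ near $\bar c$ that preserve $\Sigma,\Sigma',V$ and whose values at $\bar c$ span $T_{\bar c}M$. Consider the linear equation

$$\nabla_p\Pi(a)\,q+\nabla_y\Pi(a)\,w+\nabla_\zeta\Pi(a)\,w'=\sum_j\theta_j\,\eta_j(\Pi(a))\tag{4.10}$$

in the unknowns $(w,w',\theta)$. Its matrix is Lipschitz in $a$, and is surjective near $\bar a$ by (4.9). So it has a solution that is linear in $q$ and Lipschitz in $a$. Write $w=A_0(a)q$.

Let $a(t)$ be a trajectory of the field $(q,w,w')$. By (4.10), $c(t)=\Pi(a(t))$ solves

$$\dot c=\sum_j\theta_j(t)\,\eta_j(c)$$

with locally Lipschitz coefficients $\theta_j(t)$. Apply Lemma 2.1 to $\mathbb R\times\Sigma$ and the field $\partial_t+\sum_j\theta_j(t)\eta_j$. It shows that $c(t)$ lies in $\Sigma$ either for all $t$ or for none. Thus $(q,w,w')$ preserves $\Pi^{-1}(\Sigma)$.

By (4.7), this set is locally $\operatorname{gph}\mathcal F\times\mathbb R^{ns}$, so the coordinate fields in $\zeta$ also preserve it. By Lemma 2.1, so does $(q,A_0(a)q,0)$. Freezing $\zeta=(z_1,\dots,z_s)$, we obtain a Lipschitz field $(q,A_0(p,y)q)$ that preserves $\operatorname{gph}\mathcal F$ near $(\bar p,\bar y)$.

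Now let $(\bar p,\bar x)\in\operatorname{cl}\operatorname{gph}\mathcal S$, and take $\bar y=f(\bar p,\bar x)$ and $z_1=\bar x$. The fields $\eta_j$ are tangent to $V$. Repeat the argument inside $V$, using $\Pi'$, (4.8) and the first relation in (4.9), and freeze $\zeta_2,\dots,\zeta_s$. This gives a Lipschitz field $(q,B_0(p,x)q)$ that preserves $\operatorname{gph}\mathcal S$ near $(\bar p,\bar x)$.

*Step 4: proof of* (i). The set $Y_0=\{y\mid(\bar p,y)\in\operatorname{cl}\operatorname{gph}\mathcal F\}$ is compact. Cover it by finitely many open sets $O_i$ such that Step 3 gives a mapping $A_i$ on $U\times O_i$. Choose smooth functions $\chi_i$ with compact support in $O_i$ whose sum is $1$ on an open set $O\supset Y_0$. Shrink $U$ so that all $\mathcal F(p)$, $p\in U$, lie in one compact subset of $O$.

Put $A=\sum_i\chi_iA_i$. On $U\times O$ we have $(q,Aq)=\sum_i\chi_i\,(q,A_iq)$. This field preserves $\operatorname{gph}\mathcal F$ by Lemma 2.1, which applies locally because of (4.7). Away from the closure of the graph there is nothing to check. The mapping $B$ is constructed in the same way.

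*Step 5: proof of* (ii) *and* (iii). Let $\Theta_{p,p'}(y)=Y(1)$, where

$$\dot Y(t)=A\big(p+t(p'-p),Y(t)\big)(p'-p),\qquad Y(0)=y .$$

Its inverse is $\Theta_{p',p}$. Assertion (ii) follows from (i) and Gronwall's inequality.

Fix $p\in U$ and $y\in\mathcal F(p)$. Integrating the equation gives

$$\Theta_{p,p'}(y')=y'+\bar A(p',y')(p'-p),$$

where $\bar A$ is Lipschitz and $\bar A(p,y)=A(p,y)$. Hence $\Psi(p',y'):=(p',\Theta_{p,p'}(y'))$ is strictly differentiable at $(p,y)$, with the invertible derivative $(q,w)\mapsto(q,A(p,y)q+w)$. Moreover,

$$\Psi^{-1}(\operatorname{gph}\mathcal F)=U\times\mathcal F(p).$$

Under such a mapping, contingent cones are transformed by the derivative. Fréchet and limiting normal cones are transformed by its adjoint [16, Corollary 1.15 and Theorem 1.17]. This proves (iii). The same argument applies to $\mathcal S$.

*Step 6: proof of* (iv). Let $\chi$ be a smooth function with compact support that equals $1$ on $\mathbb B$. Enlarge the family to

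$$\widetilde h(p,e,x)=h(p,x)+\chi(x)e(x),\qquad e\in\mathbb P_2 .$$

The enlarged family has locally bounded feasible sets and the same data at $(\bar p,0)$. Let $\widetilde{\mathcal F}$ be its efficient point multifunction and $\widetilde A$ its velocity mapping. Shrink $U$ so that $\widetilde A$ is defined at $(p,0)$ for all $p\in U$.

Let $-y^*\in N(y;\mathcal F(p))$. By (iii), $\widetilde A(p,0,y)^*y^*$ belongs to $D^*\widetilde{\mathcal F}((p,0),y)(y^*)$. The first $d$ columns of $\widetilde A(\cdot,0,\cdot)$ satisfy (i) for the original family. So, by (4.5), the first $d$ components of this vector form $A(p,y)^*y^*$.

By Lemma 3.2(i), the enlarged family satisfies (Q) at every point of $Z(p,y)$. Now (3.7), applied at the parameter $(p,0)$, gives the required multiplier. ∎

One consequence concerns optimization over the frontier. For $\psi(y)=y_i$, it gives the derivative of the $i$-th coordinate of the nadir point.

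**Corollary 4.5.** *Suppose that $h(\bar p,\cdot)\in\mathcal G$ and $C(\bar p)\neq\emptyset$. Let $\psi\in C^1(\mathbb R^m)$ and $\vartheta(p)=\sup\{\psi(y)\mid y\in\mathcal F(p)\}$. Then $\vartheta$ is Lipschitz and directionally differentiable on $U$, with*

$$\vartheta'(p;q)=\max\{\langle\nabla\psi(y),A(p,y)q\rangle\mid y\in\operatorname{cl}\mathcal F(p),\ \psi(y)=\vartheta(p)\}.$$

*Proof.* By Theorem 4.4(ii), $\vartheta(p')$ is the maximum of $\psi\circ\Theta_{p,p'}$ on the compact set $\operatorname{cl}\mathcal F(p)$. This gives the Lipschitz property. Since $\Theta_{p,p+tq}(y)=y+tA(p,y)q+O(t^2)$ uniformly in $y$, the formula follows from Danskin's theorem. ∎

Our last example shows that "Lipschitz" cannot be replaced by "$C^1$" in Theorem 4.4, whichever residual set is used.

**Example 4.6.** Let $m=3$ and $n=5$. In the plane $y_1+y_2+y_3=1$, take a convex pentagon with vertices $a_1,\dots,a_5$ whose relative interior contains the standard simplex. Consider the linear data

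$$f^0(x)=\sum_{k=1}^5x_ka_k,\qquad g^0(x)=\Big(-x_1,\dots,-x_5,\ \sum_{k=1}^5x_k-1\Big).$$

Let $(f^1,g^1)$ be any smooth data sufficiently close to $(f^0,g^0)$. Fix a vector $b$ not parallel to $a_5$, and put

$$f(p,x)=f^1(x)-p\,g^1_5(x)\,b,\qquad g(p,x)=g^1(x),\qquad p\in\mathbb R,\quad\bar p=0 .$$

Let $\bar x$ be the point near $0$ at which $g^1_1,\dots,g^1_5$ vanish. Then $\bar y=f(p,\bar x)$ does not depend on $p$. For small $p$, the sum of the objectives has a sharp global minimum on the feasible set at $\bar x$. Hence $\bar y\in\mathcal F(p)$. Also, $T_p:=T(\bar y;F(p))$ is a pointed convex cone with five edges $a_1',\dots,a_4',a_5'+pb$, where $a_k'$ is close to $a_k$, and $K\setminus\{0\}\subset\operatorname{int}T_p$.

Each edge $a$ is tangent to $\mathcal F(p)$. Indeed, a point $\bar y+ta+o(t)$ of $F(p)$ lies above an efficient point $y_t$. Sharpness of the minimum gives $y_t-\bar y=O(t)$, and all cluster points of $(y_t-\bar y)/t$ lie in $T_p\cap(a-K)=\{a\}$. Thus $T_p$ is the convex hull of $T(\bar y;\mathcal F(p))$.

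Suppose that a $C^1$ mapping $A$ satisfied Theorem 4.4(i). The graph of $\mathcal F$ contains the segment $p\mapsto(p,\bar y)$. By Step 5 of the proof, $\pm A(p,\bar y)\in T_p$, so $A(p,\bar y)=0$. Hence $\Theta_{0,p}$ is a $C^1$ diffeomorphism fixing $\bar y$.

Its derivative at $\bar y$ is close to the identity and maps $T_0$ onto $T_p$, so it maps each edge to the corresponding edge. It therefore has the eigenvectors $a_1',\dots,a_4'$, any three of which are linearly independent, and so it is a multiple of the identity. Then $a_5'+pb$ is parallel to $a_5'$, which is false for $p\ne0$.
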